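\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Su}{\Sigma^{\rm u}}

\title{\bf\large Large deviations of spectral determinants of matrix-valued lattice Schr\"odinger operators: uniform and modulated saddle points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider lattice Schr\"odinger operators whose potential at each site is an $N\times N$ GOE matrix plus a Gaussian scalar of variance $c/N$, $c>0$. For every $q>-1$, every energy and every dimension we prove a variational formula for the growth rate $\Sigma_q$ of the $q$-th absolute moment of the determinant. The error is $O(N^{-1/3})$ uniformly in the volume. We then prove a full large deviation principle for the log-determinant, as $N$ and the volume tend to infinity at arbitrary relative speeds. Fyodorov, Le Doussal and Ossipov computed $\Sigma_q$ assuming that the saddle point is uniform in space. We prove their lattice formula for $0\le qc\le2$ at all energies, for all $q\ge0$ at energies below the free band (the case of elastic manifolds), and for small negative $q$ away from spectral edges. The threshold $2$ is sharp. At the band centre we find $\Sigma_q$ explicitly for all $q\ge0$, and for $qc>2$ a staggered saddle point beats every uniform one. In one dimension, for $qc>3$ and sufficiently weak disorder, the uniform formula also fails at any other fixed energy inside the free band.
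\end{abstract}

\section{Introduction}

Schr\"odinger operators with a random matrix as potential describe electrons with many orbitals \cite{Weg} or many transverse channels \cite{Dor,MPK}. They are also the Hessians of elastic manifolds pinned by disorder \cite{FL20a}. In that setting the mean modulus of the determinant counts equilibria, through the Kac--Rice formula \cite{FLRT,FL20b,BBM2}.

Let $\Omega$ be a set of $M$ sites and $A$ a real symmetric $M\times M$ matrix. We study
\begin{equation}\label{model}
\mathcal H=A\otimes I_N+J\bigoplus_{x\in\Omega}\big(H(x)+\xi(x)I_N\big).
\end{equation}
The $H(x)$ are GOE matrices, with $\E H_{ij}H_{kl}=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/N$. The $\xi(x)$ are centred Gaussians of variance $c/N$, with $c>0$ fixed. All these variables are independent. Two settings will be used.
\begin{itemize}
\item \emph{General hopping.} The matrix $A$ is arbitrary. This includes the single-site problem $M=1$.
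\item \emph{The lattice model.} Here $\Omega=(\mathbb Z/L\mathbb Z)^d$ with $d\ge1$, and $A=A_L=\mu-E-t\Delta$, where $t>0$ and $\Delta$ is the periodic Laplacian. The energy $E$ is thus part of $A$, and the free band is $\mu\le E\le\mu+4dt$. Elastic manifolds correspond to $E=0$, $\mu>0$, $c=1$.
\end{itemize}
By scaling we take $J=1$, except in Section \ref{weak}. The objects of interest are
\[
Y_q=\E|\det\mathcal H|^q,\qquad {\sf e}=\frac1{NM}\log|\det\mathcal H| .
\]
The determinant is an affine function of each diagonal entry, so $Y_q=\infty$ for $q\le-1$.

Fyodorov, Le Doussal and Ossipov \cite{FLO} obtained the large $N$ behaviour of these quantities by a saddle point calculation. Let $\nu$ be the limiting spectral law of $A_L$, that is, the law of $\mu-E+2t\sum_{i\le d}(1-\cos k_i)$ for uniform $k$. Its free convolution with the semicircle law has a continuous density $\rho_K$ \cite{Bia}. Their result is $Y_q\approx\exp(NL^d\,\Su_q)$, where
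\begin{equation}\label{FLO}
\Su_q=\max_{u\in\R}\Big[qf(u)-\frac{u^2}{2c}\Big],\qquad f(u)=\int\log|\alpha+u|\,\rho_K(\alpha)\,d\alpha .
\end{equation}
Their rate function for ${\sf e}$ takes the value $u^2/2c$ at the point $f(u)$. (They divide by the free determinant, a deterministic factor which we omit.) The calculation rests on two assumptions: the determinant is self-averaging with respect to the GOE blocks, and the dominant field $\xi(x)$ does not depend on $x$. Their lattice examples have $E\le\mu$, while in the one-dimensional continuum they use the uniform field at all energies.

The closest rigorous work is by Ben Arous, Bourgade and McKenna. They proved self-averaging of the first moment at fixed $M$, with an extension to products of determinants \cite{BBM1}. They then proved \eqref{FLO}, in its finite-volume form, for $q=c=1$ and fixed $L$, by discovering a convexity property of the Dyson equation \cite{BBM2}. For the white-noise operator on the line, exact finite-$N$ formulas for the density of states and the Lyapunov exponents have since been found \cite{FL26,F26,G26}. Signed integer moments are also discussed in \cite{FL26}, but they do not determine the absolute moments for general $q$.

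In this paper we remove both assumptions for the model \eqref{model}. The results are as follows.
\begin{itemize}
\item For every $q>-1$ and every $A$, the growth rate of $Y_q$ is given by an explicit variational problem, with an error uniform in $A$ and $M$ (Theorem \ref{T1}). On the lattice this defines a rate $\Sigma_q$ which does not depend on how $N$ and $L$ tend to infinity.
\item In the same joint limit, ${\sf e}$ satisfies a large deviation principle on the whole line. The rate function is convex, and its far left tail is linear with slope $-1$ (Theorem \ref{T2}).
\item One has $\Sigma_q=\Su_q$ for $0\le qc\le2$ at every energy, for all $q\ge0$ if $E\le\mu$, and for small $q<0$ away from spectral edges (Theorem \ref{T3}).
\item The uniform formula is false in general. At the band centre, in every dimension, it fails for all $qc>2$, and we find the correct value (Theorem \ref{T4}). In $d=1$, at any other energy inside the free band, its leading weak-disorder coefficient is wrong for $qc>3$ (Theorem \ref{T5}).
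\end{itemize}
We do not treat the continuum operator. Outside the cases just listed we do not solve the variational problem in closed form.

The method has two ingredients. A martingale decomposition over the sites reduces self-averaging to an estimate for one GOE block with an arbitrary deterministic shift. This gives uniformity in the volume. Convex duality then replaces the GOE blocks by a deterministic complex potential. For $qc>1$ what remains is to maximise a single $M\times M$ determinant with a quadratic penalty, and determinant inequalities decide whether the maximiser is uniform. Section \ref{general} develops this formalism, and Section \ref{phases} solves the variational problem. The self-averaging estimate is proved in the Appendix.

\section{Discrete model in any dimension: the variational method}\label{general}

\subsection{The Dyson equation and its dual form}

We identify vectors in $\C^\Omega$ with diagonal matrices, and scalars with constant vectors. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the sum of the moduli of the entries, and $\C_+$ for the open upper half-plane. For matrices with positive imaginary part, $\log\det$ means the trace of the principal logarithm.

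For $w=a+ib\in\C_+^\Omega$ put
\[
G=(A+w)^{-1},\qquad m_x(w)=G_{xx},\qquad \rho_x=-\im m_x=\sum_y|G_{xy}|^2b_y>0 .
\]
The matrix $G$ is symmetric. Since $2|v_x||v_y|\le|v_x|^2b_y/b_x+|v_y|^2b_x/b_y$, we have
\begin{equation}\label{ward}
\sum_{x,y}|G_{xy}|^2|v_x||v_y|\le\sum_x\frac{\rho_x}{b_x}|v_x|^2\qquad(v\in\C^\Omega).
\end{equation}
The next lemma is standard \cite{KP,HRS}. We include the proof because we need the identity \eqref{two}.

\begin{lemma}\label{L1}
For $z\in\C_+^\Omega$ and $0\le s\le1$, the Dyson equation $w+s\,m(w)=z$ has a unique solution $w\in\C_+^\Omega$. It is smooth in $(s,z,A)$ and holomorphic in $z$. If $w,w'$ are the solutions for $z,z'$, then
\begin{equation}\label{two}
z-z'=(1-sT)(w-w'),\qquad T_{xy}=G_{xy}G'_{xy},\qquad s\|T\|<1 .
\end{equation}
For $s=1$ one has $|G_{xy}|\le1$ for all $x,y$.
\end{lemma}

\begin{proof}
A solution satisfies $b_x=\im z_x+s\rho_x$. By \eqref{ward}, the matrix $(s|G_{xy}|^2)$ therefore has norm less than $1$. This gives the last claim. It also gives $s\|T\|<1$, because $2|T_{xy}|\le|G_{xy}|^2+|G'_{xy}|^2$. The resolvent identity reads $m(w)-m(w')=-T(w-w')$, which proves \eqref{two} and uniqueness.

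The Jacobian $1-sT$ is invertible, so solutions are smooth and the set of $s$ for which a solution exists is open. It contains $0$. It is closed because $b_x\ge\im z_x$ and $|m_x|\le1/\min_y\im z_y$ confine $w$ to a compact subset of $\C_+^\Omega$.
\end{proof}

At the solution, define $\mathcal F(s,z)=\log\det(A+w)+\frac s2\sum_xm_x^2$. Using $dz=dw+s\,dm+m\,ds$ we find
\begin{equation}\label{dF}
d\mathcal F=\sum_xm_x\,dz_x-\frac12\sum_xm_x^2\,ds+\Tr(G\,dA).
\end{equation}
For $u\in\R^\Omega$ and $\eta>0$ let $F_\eta(u)=\re\mathcal F(1,u+i\eta)$. By \eqref{dF} and $|G_{xy}|\le1$, the limit $F=F_A=\lim_{\eta\downarrow0}F_\eta$ exists, and
\begin{equation}\label{lip}
|F-F_\eta|\le M\eta,\qquad |F_A(u)-F_{A'}(u')|\le|u-u'|_1+|A-A'|_1 .
\end{equation}
Clearly $F$ is additive over direct sums. Its dual function is
\begin{equation}\label{Psi}
\Psi(a)=\max_{b\in[0,\infty)^\Omega}\Big[\log|\det(A+a+ib)|-\frac{|b|^2}2\Big],\qquad a\in\R^\Omega .
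\end{equation}

\begin{lemma}\label{L2}
The function $F(u)-|u|^2/4$ is concave, and
\begin{equation}\label{dual}
\Psi(a)=\max_u\Big[F(u)-\frac{|u-a|^2}2\Big],\qquad F(u)=\min_a\Big[\Psi(a)+\frac{|u-a|^2}2\Big].
\end{equation}
\end{lemma}

The concavity argument follows the idea of \cite{BBM2}. Variational formulas for such logarithmic potentials also appear in \cite{BCG} (scalar case, outside the spectrum) and in \cite{Kar} (general shifted matrix semicircles). We prove the particular form that we need.

\begin{proof}
Let $w=a(u)+ib(u)$ solve the Dyson equation for $s=1$, $z=u+i\eta$. By \eqref{dF} and \eqref{two},
\[
\nabla F_\eta(u)=u-a(u),\qquad \nabla^2F_\eta=1-\re(1-T)^{-1},\qquad T_{xy}=G_{xy}^2 .
\]
If $v=(1-T)v'$, then $2\re\langle v,v'\rangle-|v|^2=|v'|^2-|Tv'|^2\ge0$. Hence $\nabla^2F_\eta\le\frac12$, and the first claim follows as $\eta\to0$.

Fix $a$ and let $g(b)=\log|\det(A+a+ib)|$ for $b\in(0,\infty)^\Omega$. Then $\partial_xg=\rho_x$ and $\partial_x\partial_yg=\re G_{xy}^2$. In the variables $b_x^2$, the Hessian of $g$ is
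\[
\frac{\re G_{xy}^2-\delta_{xy}\,\rho_x/b_x}{4b_xb_y},
\]
which is negative semidefinite by \eqref{ward}. So $g(b)-\frac12|b-\eta|^2$ is concave in these variables. Call its supremum $\Psi_\eta(a)$. When $a=a(u)$, the point $b(u)$ is critical, because $b_x=\eta+\rho_x$. It is therefore a maximiser. Since $m=z-w$, this gives
\[
F_\eta(u)=\Psi_\eta(a(u))+\tfrac12|u-a(u)|^2 .
\]
For any $a$, the strongly concave function $F_\eta(u)-\frac12|u-a|^2$ attains its maximum, at a point where $a(u)=a$. The maximum is thus $\Psi_\eta(a)$. Letting $\eta\to0$ proves the first formula in \eqref{dual}. It says that $\Psi(a)+|a|^2/2$ is the Legendre transform $\Gamma^*(a)$ of the finite convex function $\Gamma(u)=|u|^2/2-F(u)$. The second formula is $\Gamma^{**}=\Gamma$.
\end{proof}

\subsection{The growth rate $\Sigma_q$}\label{growth}

Let $X_u=(A+u)\otimes I_N+\bigoplus_xH(x)$, so that $\mathcal H=X_\xi$. The following self-averaging estimate is proved in the Appendix.

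\begin{proposition}\label{P}
Let $q>-1$. For all $N$, $M$, $A$ and $u\in\R^\Omega$,
\[
\big|\log\E|\det X_u|^q-qNF(u)\big|\le C_qMN^{2/3},\qquad \E\big|\log|\det X_u|-NF(u)\big|\le CMN^{2/3},
\]
where $C_q$ depends only on $q$ and $C$ is absolute.
\end{proposition}

For real $q$ define
\begin{equation}\label{V}
\mathcal V_A(q)=\max_{u\in\R^\Omega}S(u),\qquad S(u)=qF(u)-\frac{|u|^2}{2c}.
\end{equation}
By \eqref{lip}, every maximiser satisfies $|u_x|\le c|q|$.

\begin{theorem}\label{T1}
Let $c>0$ and $q>-1$. For all $N$, $M$ and all real symmetric $A$,
\begin{equation}\label{main}
\Big|\frac{\log Y_q}{NM}-\frac{\mathcal V_A(q)}M\Big|\le\frac{C(q,c)}{N^{1/3}} .
\end{equation}
In terms of the function \eqref{Psi},
\begin{equation}\label{explicit}
\mathcal V_A(q)=\begin{cases}
q\max_a\big[\Psi(a)-\frac{|a|^2}{2(qc-1)}\big],&qc>1,\\[2pt]
q\,\Psi(0),&qc=1,\\[2pt]
q\min_a\big[\Psi(a)+\frac{|a|^2}{2(1-qc)}\big],&qc<1 .
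\end{cases}
\end{equation}
In the lattice model, $\Sigma_q=\lim_{L\to\infty}L^{-d}\mathcal V_{A_L}(q)$ exists for every real $q$. For $q>-1$,
\[
\Big|\frac{\log Y_q}{NL^d}-\Sigma_q\Big|\le C(q,c,d,t)\,\big(N^{-1/3}+L^{-1}\big).
\]
\end{theorem}

\begin{proof}
\emph{The integral over $\xi$.} By Proposition \ref{P} it suffices to estimate $Z=\E e^{qNF(\xi)}$. Write $\mathcal V=\mathcal V_A(q)$. Shift $\xi$ by a maximiser of $S$ and apply Jensen's inequality and \eqref{lip}. This gives
\[
\log Z\ge N\mathcal V-|q|N\,\E|\xi|_1\ge N\mathcal V-|q|M\sqrt{cN}.
\]
Conversely, \eqref{lip} and $qF(0)\le\mathcal V$ give
\[
NS(u)\le(N-1)\mathcal V+S(u)\le N\mathcal V+\sum_x\Big(|q||u_x|-\frac{u_x^2}{2c}\Big).
\]
Hence $Z=(N/2\pi c)^{M/2}\int e^{NS}du\le e^{N\mathcal V}\big(2\sqrt N e^{cq^2/2}\big)^M$. This proves \eqref{main}.

\emph{The dual formula.} Put $\gamma=qc$, which we may assume non-zero. Then
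\[
S(u)/q=F(u)-\frac{|u|^2}{2\gamma}=\frac{\gamma-1}{2\gamma}|u|^2-\Gamma(u).
\]
For $\gamma>1$, insert $\frac{\gamma-1}{2\gamma}|u|^2=\max_a[a\cdot u-\frac{\gamma}{2(\gamma-1)}|a|^2]$ and exchange the two maxima. For $0<\gamma<1$, Fenchel duality gives $\max S/q=\min_a[\Gamma^*(a)+\frac\gamma{2(1-\gamma)}|a|^2]$. In both cases $\Gamma^*=\Psi+|a|^2/2$ yields \eqref{explicit}. The case $\gamma=1$ is \eqref{dual} at $a=0$. For $\gamma<0$ we must minimise $S/q$: insert the second formula of \eqref{dual} and minimise over $u$ first.

\emph{Infinite volume.} Cut the torus of side $L$ into $\lfloor L/\ell\rfloor^d$ cubes of side $\ell$ and $O(\ell L^{d-1})$ isolated sites, and close each cube into a torus. Let $u$ be a uniformly bounded profile with restrictions $u^{(j)}$ to the cubes. By \eqref{lip} and additivity, as $L\to\infty$ at fixed $\ell$,
\begin{equation}\label{tile}
\Big|F_{A_L}(u)-\sum_jF_{A_\ell}(u^{(j)})\Big|\le L^d\Big(\frac{C(d,t)}\ell+o(1)\Big).
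\end{equation}
Thus $v_L(q)=L^{-d}\mathcal V_{A_L}(q)$ satisfies $\limsup_L|v_L(q)-v_\ell(q)|\le C|q|/\ell$. So it converges, and
\begin{equation}\label{vl}
|v_\ell(q)-\Sigma_q|\le C|q|/\ell .
\end{equation}
Together with \eqref{main} this proves the last assertion.
\end{proof}

In particular the limits $N\to\infty$ and $L\to\infty$ may be taken in either order. For $q=c=1$, this extends the determinant asymptotics behind the complexity formula of \cite{FL20b,BBM2} to arbitrarily large volumes.

\medskip\noindent\emph{Uniform fields.} The proofs of Lemmas \ref{L1} and \ref{L2} and of \eqref{explicit} apply unchanged to one complex variable $w$. One replaces $\log\det(A+w)$, $G_{xy}G'_{xy}$ and $|G_{xy}|^2$ by the $\nu$-integrals of $\log(\lambda+w)$, $(\lambda+w)^{-1}(\lambda+w')^{-1}$ and $|\lambda+w|^{-2}$. The Dyson equation becomes Pastur's equation, whose solution is $m=\int\rho_K(\alpha)(\alpha+z)^{-1}d\alpha$. Integrating from $z=i\infty$ shows that $F$ becomes the function $f$ of \eqref{FLO}. With
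\[
\psi(a)=\max_{b\ge0}\Big[\int\log|\lambda+a+ib|\,d\nu(\lambda)-\frac{b^2}2\Big]
\]
we obtain
\begin{equation}\label{scalar}
f(u)=\min_{a\in\R}\Big[\psi(a)+\frac{(u-a)^2}2\Big],\qquad \Su_q=q\max_{a\in\R}\Big[\psi(a)-\frac{a^2}{2(qc-1)}\Big]\quad(qc>1).
\end{equation}
On the torus, a constant $u$ gives a constant $w$ by uniqueness. Hence $F(u)=Mf_L(u)$, where $f_L$ is built from the spectral law $\nu_L$ of $A_L$. Since $\nu_L\to\nu$ weakly, with uniformly bounded supports, the scalar solutions converge at each fixed $\eta>0$, locally uniformly in $u$. By \eqref{lip}, $f_L\to f$ locally uniformly. It follows that
\begin{equation}\label{ge}
\Sigma_q\ge\Su_q,\qquad 0\le\Sigma_q-qf(0)\le cq^2/2\qquad(q\in\R).
\end{equation}

\subsection{The rate function of the log-determinant}

\begin{theorem}\label{T2}
Consider the lattice model with $d\ge1$, $c>0$ and any $E$. Along any sequence with $N\to\infty$ and $L\to\infty$, the variable ${\sf e}$ satisfies a large deviation principle with speed $NL^d$ and good rate function
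\[
\Phi(e)=\sup_{q\ge-1}\,[\,qe-\Sigma_q\,].
\]
In particular $\Phi(e)=-e-\Sigma_{-1}$ whenever $e$ is below the right derivative of $\Sigma_q$ at $q=-1$.
\end{theorem}

The rate $\Sigma_q$ need not be differentiable (Theorem \ref{T4}), and the moments blow up abruptly at $q=-1$. The G\"artner--Ellis theorem therefore does not supply the full lower bound. We obtain it by mixing two optimal profiles in space and by pushing one eigenvalue exponentially close to zero.

\begin{proof}
The upper bound follows from Theorem \ref{T1} and the exponential Chebyshev inequality. The function $\Phi$ is good because $\Sigma_q$ is finite near $q=0$.

\emph{Step 1: the cost of a profile.} Let $u=u^{(L)}$ be uniformly bounded, let $e'=F(u)/M$, and fix $\delta\ge0$ and $\epsilon>0$. We claim that
\begin{equation}\label{cost}
\mathbb P\big(|{\sf e}-(e'-\delta)|<\epsilon\big)\ge\exp\Big(-\frac{N|u|^2}{2c}-NM\delta-o(NM)\Big).
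\end{equation}
Substitute $\xi=u+\xi'$, with $\xi'$ centred. This produces the weight $\exp(-N|u|^2/2c-Nu\cdot\xi'/c)$. With probability tending to one, $|\xi'|_1\le MN^{-1/4}$ and, by Proposition \ref{P} and \eqref{lip}, ${\sf e}=e'+o(1)$. This proves \eqref{cost} for $\delta=0$.

Let $\delta>0$. For a cube $Q$, let $Q^\circ$ be the set of its sites with no neighbour outside $Q$. Fix $Q$ with $|Q^\circ|>|Q|/2$. Write $\xi'=\xi''+\tau1_Q$, where $\tau$ is the average of $\xi'$ over $Q$. It is independent of $\xi''$ and has variance $c/(N|Q|)$. Condition on $\xi''$ and the GOE blocks. The determinant is then a polynomial $P(\tau)$ of degree at most $N|Q|$. For a suitable constant $R\ge1$, the following hold with probability tending to one:
\begin{itemize}
\item[(i)] $|\xi''|_1\le MN^{-1/4}$;
\item[(ii)] $\int_0^1\log|P(\tau)|\,d\tau=NM(e'+o(1))$, again by Proposition \ref{P} and \eqref{lip};
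\item[(iii)] at $\tau=0$, the restriction of $\mathcal H$ to $Q^\circ$ has norm less than $R$.
\end{itemize}
Work on this event. The restriction of $\mathcal H$ to $Q^c\cup Q^\circ$ is a direct sum. Let $n_0$ be the number of negative eigenvalues of the $Q^c$ part. By (iii) and interlacing, $\mathcal H$ has at least $n_0+N|Q^\circ|$ negative eigenvalues at $\tau=-R$, and at most $n_0+N|Q\setminus Q^\circ|$ at $\tau=R$. So $P$ vanishes somewhere in $[-R,R]$. By (ii) and continuity, $|P(\tau_1)|=\exp(NM(e'-\delta))$ for some $\tau_1\in[-R,R]$.

For every $\zeta\in\C$ we have $\int_0^1\log|\tau-\zeta|\,d\tau\ge\log(R+1+|\zeta|)-C_R$. Factorising $P$ therefore gives
\[
\max_{|\tau|\le R+1}|P'(\tau)|\le\exp\Big(CN+\int_0^1\log|P|\,d\tau\Big)=\exp\big(NM(e'+o(1))\big).
\]
Hence $|P|$ stays within a factor $2$ of $|P(\tau_1)|$ on an interval of length $\exp(-NM(\delta+o(1)))$. On $[-R-1,R+1]$, both the density of $\tau$ and the $\tau$-dependent part of the weight are at least $\exp(-CN)$. Since $M\to\infty$, this proves \eqref{cost}.

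\emph{Step 2: the choice of profile.} Fix $e$ and let $\Phi_\ell(e)=\sup_{q\ge-1}[qe-v_\ell(q)]$. We have $v_\ell(q)\ge qf_\ell(u)-u^2/2c$ for scalar $u$, and $f_\ell(u)\to\infty$ as $u\to\infty$, uniformly in $\ell$. So $v_\ell(q)$ and $\Sigma_q$ are superlinear as $q\to\infty$, and the supremum is attained at a point $q_\ell$ which is bounded in $\ell$. By \eqref{vl}, $\Phi_\ell(e)\to\Phi(e)$.

By optimality, $e+\delta$ is a subgradient of $v_\ell$ at $q_\ell$ for some $\delta\ge0$, with $\delta=0$ unless $q_\ell=-1$. The function $v_\ell$ is locally the maximum of a compact family of affine functions. Its subgradient $e+\delta$ is therefore a convex combination of the slopes $\ell^{-d}F(u^\pm)$ of two maximisers $u^\pm$ of \eqref{V}. Place $u^+$ and $u^-$ on the cubes in \eqref{tile} in the corresponding proportions, and put $u=0$ on the remaining sites. As $L\to\infty$,
\[
\Big|\frac{F(u)}M-(e+\delta)\Big|\le\frac C\ell+o(1),\qquad \frac{|u|^2}{2cM}\to q_\ell(e+\delta)-v_\ell(q_\ell)=\Phi_\ell(e)-\delta .
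\]
For $\ell>C/\epsilon$, \eqref{cost} gives $\liminf(NM)^{-1}\log\mathbb P(|{\sf e}-e|<2\epsilon)\ge-\Phi_\ell(e)$. Now let $\ell\to\infty$.
\end{proof}

\section{Phase diagram and explicit solutions}\label{phases}

From now on we consider the lattice model and write $p=qc-1$. For $p>0$, formula \eqref{explicit} is a maximum over complex potentials $w=a+ib$ with $b\ge0$:
\begin{equation}\label{max}
\frac{\mathcal V_A(q)}q=\max_w\Big[\log|\det(A+w)|-\frac{|b|^2}2-\frac{|a|^2}{2p}\Big].
\end{equation}
This explains the threshold $qc=2$. Beyond it, a real potential costs less than an imaginary one of the same size.

\subsection{The uniform phase}

\begin{theorem}\label{T3}
Let $d\ge1$ and $c>0$. Then $\Sigma_q=\Su_q$ in each of the following cases:
\begin{itemize}
\item[(a)] $0\le qc\le2$ and $E$ is arbitrary;
\item[(b)] $q\ge0$ and $E\le\mu$;
\item[(c)] $-q_0\le q<0$, provided that $\rho_K(0)>0$ or $0\notin\operatorname{supp}\rho_K$. Here $q_0>0$ depends on the parameters.
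\end{itemize}
Moreover, if $E\le\mu$ then $\Phi(e)=\min\{u^2/2c:\ f(u)=e\}$ for every $e\ge f(0)$.
\end{theorem}

\begin{proof}
(a) By Lemma \ref{L2}, $S$ is concave. It is translation invariant, so the average of a maximiser over translations is a constant maximiser.

(b) We may assume $p>1$. Put $r_x=|w_x|$. As a polynomial in the $w_x$, $\det(A+w)$ has the principal minors of $A$ as coefficients. These are non-negative since $A\ge0$, so $|\det(A+w)|\le\det(A+r)$. The bracket in \eqref{max} is therefore at most $\log\det(A+r)-|r|^2/2p$, with equality for $w=r$. This function of $r\in[0,\infty)^\Omega$ is concave and translation invariant, so it has a constant maximiser. Hence
\begin{equation}\label{simple}
\Sigma_q=q\max_{r\ge0}\Big[\int\log(\lambda+r)\,d\nu(\lambda)-\frac{r^2}{2p}\Big].
\end{equation}
The singularity of the logarithm does not affect the limit $L\to\infty$, because restricting to $r\ge\epsilon$ changes the maximum by at most $\epsilon^2/2p$. By \eqref{scalar} with $b=0$, the right side of \eqref{simple} is at most $\Su_q$. Now use \eqref{ge}.

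(c) For the scalar solution at $z=u+i\eta$, put
\[
\kappa=\rho^2+\frac\eta{\eta+\rho},\qquad \rho=-\im m=\int\frac{\eta\,\rho_K(\alpha)\,d\alpha}{(\alpha+u)^2+\eta^2}.
\]
For small $u$ and $\eta$, the first hypothesis bounds $\rho$ from below, and the second gives $\rho\le C\eta$. So there is $\kappa_0>0$ with $\kappa\ge2\kappa_0$ for $|u|,\eta\le\kappa_0$. For fixed $\eta\le\kappa_0$ and large $L$, the finite-volume $\kappa$ is then at least $\kappa_0$ on $|u|\le\kappa_0$.

Suppose $|q|c\le\kappa_0/2$, and let $W(u)=F_\eta(u)+|u|^2/(2|q|c)$. Let $u_*$ minimise $W$ among constant profiles. Its value is at most $|q|c$ in modulus, and by symmetry it is a critical point of $W$ on $\R^\Omega$. Apply \eqref{two} with $z=u_*+i\eta$ and $z'=u+i\eta$, where $u\in\R^\Omega$ is arbitrary. The numbers $m_x$ and $m'_x$ both lie in the lower half-plane, so
\[
2\re T_{xx}=|m_x|^2+|m'_x|^2-|m_x-\overline{m'_x}|^2\le|m_x|^2+|m'_x|^2-\rho^2 .
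\]
Off the diagonal use $2|T_{xy}|\le|G_{xy}|^2+|G'_{xy}|^2$. Applying \eqref{ward} to $G$ and to $G'$ gives
\[
\re\langle v,Tv\rangle\le\frac12\Big(\frac\rho{\eta+\rho}+1-\rho^2\Big)|v|^2=\Big(1-\frac\kappa2\Big)|v|^2 .
\]
Thus $|w'-w|\le(2/\kappa_0)|u-u_*|$. Since $\nabla F_\eta(u)=u-a(u)$,
\[
(u-u_*)\cdot\nabla W(u)\ge\Big(\frac1{|q|c}+1-\frac2{\kappa_0}\Big)|u-u_*|^2\ge0 .
\]
So $u_*$ is a global minimiser of $W$. Let $L\to\infty$ and then $\eta\to0$, using \eqref{lip}.

Finally let $E\le\mu$. By \eqref{ge}, $\Phi(f(u))\le u^2/2c$ for all $u$, which settles $e=f(0)$. The function $\Sigma_q$ is convex and superlinear, and has derivative $f(0)$ at $0$. So each $e>f(0)$ is a subgradient at some $q>0$. By (b), $e$ lies in the convex hull of the values of $f$ at the maximisers of \eqref{FLO}. If $qc\le2$, these maximisers form an interval, by concavity. If $qc>2$, the maximiser in \eqref{simple} is unique, so $\Sigma_q$ is differentiable and the hull is a point. In both cases $e=f(u)$ for a maximiser $u$, and $\Phi(e)=qe-\Sigma_q=u^2/2c$.
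\end{proof}

\subsection{Explicit solution at the band centre}

Let $E=\mu+2dt$, so that $\nu$ is the law of $2t\sum_i\cos k_i$. For $p\ge1$ define
\[
h(p)=\max_{r\ge0}\Big[\frac12\int\log(\lambda^2+r^2)\,d\nu(\lambda)-\frac{r^2}{2p}\Big].
\]
In every dimension $\nu([-\epsilon,\epsilon])\ge{\rm const}\cdot\epsilon$ for small $\epsilon$, as one sees by taking all $k_i$ near $\pi/2$. So $\int\lambda^{-2}d\nu=\infty$, and the maximiser $r_p$ is the unique positive root of $\int(\lambda^2+r^2)^{-1}d\nu=1/p$. In particular $h'(p)=r_p^2/2p^2>0$.

\begin{theorem}\label{T4}
Let $d\ge1$, $c>0$ and $E=\mu+2dt$. Then $f(0)=h(1)$, and for all $q\ge0$
\[
\Sigma_q=q\,h\big(\max\{1,\,qc-1\}\big).
\]
For each $q>2/c$ one has $\Sigma_q>\Su_q$, at this energy and on an open interval of energies around it. At the band centre, the rate function satisfies
\[
\Phi(e)=\frac2c\,\big(e-f(0)\big)\qquad\text{for } f(0)\le e\le f(0)+r_1^2,
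\]
and $\Phi(e)<\min\{u^2/2c:\ f(u)=e\}$ for every $e>f(0)$.
\end{theorem}

\begin{proof}
We adapt the chessboard argument of Kennedy and Lieb \cite{KL} to the complex potential in \eqref{max}. Since the limit exists, we may take $L$ even. Put $\sigma_x=(-1)^{x_1+\dots+x_d}$. Then $\sigma A\sigma=-A$, so $\det(w+A)=\det(w-A)$. With $r_x=|w_x|$,
\[
\tfrac12(w+A)^*(w+A)+\tfrac12(w-A)^*(w-A)=A^2+r^2 .
\]
Concavity of $\log\det$ gives $\log|\det(A+w)|\le\frac12\log\det(A^2+r^2)$. For $p\ge1$, the bracket in \eqref{max} is therefore at most
\[
\tfrac12\log\det(A^2+r^2)-|r|^2/2p .
\]
This is concave in the variables $r_x^2$ and translation invariant, so it is maximal at a constant $r$. For constant $r$ the bound is attained by the staggered real potential $w=r\sigma$, because $(A+r\sigma)^2=A^2+r^2$. Letting $L\to\infty$ as for \eqref{simple}, we get $\Sigma_q=qh(p)$ for $qc\ge2$.

For $0\le qc\le2$, the bracket in \eqref{FLO} is even and concave, so Theorem \ref{T3}(a) gives $\Sigma_q=qf(0)$. Comparing at $qc=2$ shows that $f(0)=h(1)$. The left and right derivatives of $\Sigma_q$ at $q=2/c$ are $h(1)$ and $h(1)+r_1^2$. This gives the linear part of $\Phi$.

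We now compare with uniform fields. Let $p\ge1$, and let $w=a+ib$ be a scalar with $a\ne0$. By the symmetry of $\nu$,
\[
\int\log|\lambda+w|\,d\nu=\frac12\int\log|w^2-\lambda^2|\,d\nu<\frac12\int\log(|w|^2+\lambda^2)\,d\nu .
\]
Hence $\psi(a)-a^2/2p<h(p)$. For $u\ne0$, take $a=pu/(p+1)$ in the first formula of \eqref{scalar}. This yields
\begin{equation}\label{strict}
qf(u)-\frac{u^2}{2c}\le q\Big[\psi(a)-\frac{a^2}{2p}\Big]<\Sigma_q\qquad(u\ne0,\ qc\ge2).
\end{equation}
If $qc>2$ then also $qf(0)=qh(1)<\Sigma_q$, so $\Su_q<\Sigma_q$. Both sides are continuous in $E$ by \eqref{lip}, so the inequality persists nearby. Lastly, each $e>f(0)$ is a subgradient of $\Sigma_q$ at some $q\ge2/c$. If $f(u)=e$, then \eqref{strict} gives $u^2/2c>qe-\Sigma_q=\Phi(e)$.
\end{proof}

For example, in $d=1$,
\[
r_p^2=\sqrt{4t^4+p^2}-2t^2,\qquad h(p)=\log\frac{r_p+\sqrt{r_p^2+4t^2}}2-\frac{r_p^2}{2p}.
\]

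\subsection{Explicit solution for $d=1$ at weak disorder}\label{weak}

In one dimension the failure is not tied to the band centre. As in the Peierls instability, a real potential oscillating at twice the wave number of the free solutions makes them grow exponentially. We now restore $J$, which means replacing $A$ by $A/J$ and adding $q\log J$ to $\Sigma_q$ and to $\Su_q$.

\begin{theorem}\label{T5}
Let $d=t=1$ and $E=\mu+2-2\cos k$, with $0<k<\pi$ and $k\ne\pi/2$. Fix $c>0$ and $q>1/c$. As $J\to0$,
\[
\Sigma_q=\frac{qJ^2}{8\sin^2k}\,\max\Big\{1,\frac{qc-1}2\Big\}+O(J^4),\qquad \Su_q=\frac{qJ^2}{8\sin^2k}+O(J^4).
\]
\end{theorem}

\begin{proof}
Constants may depend on $k$ and $p$. By \eqref{lip} we may use Dirichlet boundary conditions. After rescaling $w$, \eqref{max} reads
\begin{equation}\label{maxJ}
\frac{\Sigma_q}q=\lim_{L\to\infty}\frac1L\max_w\Big[\log|\det(A+w)|-\frac1{2J^2}\sum_x\Big(b_x^2+\frac{a_x^2}p\Big)\Big].
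\end{equation}
For scalar $w$ with $b\ge0$, define $k'$ by $2\cos k'=2\cos k+w$. Then
\[
\int\log|\lambda+w|\,d\nu=|\im k'|=\frac b{2\sin k}+O(|w|^2),
\]
uniformly in $w$. With \eqref{scalar} this gives the formula for $\Su_q$, which is also a lower bound for $\Sigma_q$.

For general $w$ we use Pr\"ufer variables. We have $\det(A+w)=\chi_{L+1}$, where $\chi_0=0$, $\chi_1=1$ and $\chi_{x+1}=(2\cos k+w_x)\chi_x-\chi_{x-1}$. Put $\zeta_x^\pm=e^{\pm ik}\chi_x-\chi_{x-1}$, so that
\[
\zeta^\pm_{x+1}=e^{\pm ik}(\zeta_x^\pm+w_x\chi_x),\qquad \chi_x=\frac{\zeta_x^+-\zeta_x^-}{2i\sin k}.
\]
Define
\[
R_x^2=|\zeta_x^+|^2+|\zeta_x^-|^2,\qquad n_x=\frac{|\zeta_x^+|^2-|\zeta_x^-|^2}{R_x^2},\qquad \omega_x=\frac{2\zeta_x^+\overline{\zeta_x^-}}{R_x^2}.
\]
Then $R_x$ is comparable to $|\chi_x|+|\chi_{x-1}|$, and $n_x^2+|\omega_x|^2=1$. The recursion gives, uniformly in $w_x\in\C$,
\begin{equation}\label{prufer}
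\frac{R_{x+1}^2}{R_x^2}=1+\frac{a_x\im\omega_x+b_xn_x}{\sin k}+O(|w_x|^2),\qquad \omega_{x+1}=e^{2ik}\omega_x+O(|w_x|).
\end{equation}
Square the second relation and sum over $x$. Since $e^{4ik}\ne1$, we get $\sum_x\omega_x^2=O(1+|w|_1)$, and hence
\begin{equation}\label{average}
\sum_x(\im\omega_x)^2=\frac12\sum_x|\omega_x|^2+O(1+|w|_1).
\end{equation}

\emph{Upper bound.} By \eqref{prufer}, for a large constant $C'$ the bracket in \eqref{maxJ} is at most
\[
C+\sum_x\Big[\frac{a_x\im\omega_x+b_xn_x}{2\sin k}-\frac{1-C'J^2}{2J^2}\Big(b_x^2+\frac{a_x^2}p\Big)-|w_x|^2\Big].
\]
Completing the squares bounds this, for small $J$, by
\[
C+\frac{J^2}{8(1-C'J^2)\sin^2k}\sum_x\big[n_x^2+p(\im\omega_x)^2\big]-\sum_x|w_x|^2 .
\]
Now use \eqref{average}, $n_x^2+|\omega_x|^2=1$ and $CJ^2|w_x|-|w_x|^2\le C^2J^4/4$. The result is at most
\[
C+L\Big[\frac{J^2\max\{1,p/2\}}{8\sin^2k}+CJ^4\Big].
\]

\emph{Lower bound.} Choose recursively the real potential $w_x=pJ^2\im\omega_x/(2\sin k)$. This is possible because $\omega_x$ depends only on $w_1,\dots,w_{x-1}$. Then $\chi$ is real and $|\omega_x|=1$. By \eqref{prufer} and \eqref{average},
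\[
\log R_{L+1}-\sum_x\frac{a_x^2}{2pJ^2}=L\,\frac{pJ^2}{16\sin^2k}+O(1+LJ^4).
\]
One of the determinants $\chi_L$, $\chi_{L+1}$ has modulus at least a constant times $R_{L+1}$. Since the limit \eqref{maxJ} exists, $\Sigma_q/q\ge pJ^2/(16\sin^2k)-CJ^4$. Together with $\Sigma_q\ge\Su_q$, this matches the upper bound.
\end{proof}

\appendix
\section{Self-averaging uniformly in the volume}

We prove Proposition \ref{P}. Besides the Gaussian Poincar\'e and concentration inequalities, we use two published estimates. In both, $\mathcal N(I)$ is the number of eigenvalues in an interval $I$ and $C$ is an absolute constant.
\begin{itemize}
\item[(W)] \cite[Theorem 2]{PSSS}. For any deterministic real symmetric $H_0$, the matrix $H_0+\bigoplus_xH(x)$ satisfies $\E\,\mathcal N(I)\le CNM|I|$.
\item[(M)] \cite[Theorem 2]{APSSS}. For any deterministic real symmetric $B$, an $N\times N$ GOE matrix $H$, and intervals $I_1,\dots,I_k$ with $k\le N$, the matrix $B+H$ satisfies $\E\prod_{j=1}^k(\mathcal N(I_j)-j+1)_+\le\prod_{j=1}^k(CN|I_j|)$.
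\end{itemize}
Throughout, $\eta=N^{-1/3}$.

\subsection{The mean}

For $z\in\C_+^\Omega$ with all $\im z_x\ge\eta$, let
\[
X(s,z)=(A+z)\otimes I_N+\sqrt s\,\bigoplus_xH(x),\qquad \phi(s,z)=\frac1N\E\log\det X(s,z).
\]
The resolvent $\mathcal G=X(s,z)^{-1}$ has norm at most $1/\eta$. Let $\mathcal G_{xx}$ be its diagonal blocks, $\hat g_x=N^{-1}\Tr\mathcal G_{xx}$, and $g_x=\E\hat g_x=\partial_{z_x}\phi$. Gaussian integration by parts gives
\[
\partial_s\phi=-\frac12\sum_x\E\big[\hat g_x^2+N^{-2}\Tr\mathcal G_{xx}^2\big]=:-\frac12\sum_xg_x^2+\mathcal R .
\]
Let $P_x$ project on block $x$. The gradient of $\hat g_x$ with respect to the GOE blocks is the block-diagonal part of $-\sqrt s\,N^{-1}\mathcal GP_x\mathcal G$. Its squared Hilbert--Schmidt norm is at most $N^{-1}\eta^{-4}$. The Poincar\'e constant is $2/N$, so $\E|\hat g_x-g_x|^2\le2N^{-2}\eta^{-4}$. Therefore
\[
|\mathcal R|\le M\big(N^{-2}\eta^{-4}+N^{-1}\eta^{-2}\big)\le2MN^{-1/3}.
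\]
By \eqref{dF}, the difference $D=\phi-\mathcal F$ solves the linear transport equation
\[
\partial_sD+\frac12\sum_x(g_x+m_x)\,\partial_{z_x}D=\mathcal R,\qquad D(0,\cdot)=0 .
\]
Solve $\dot z=(g+m)/2$ backwards from $z(1)=u+i\eta$. The components of this vector field have negative imaginary part and modulus at most $1/\eta$. So the solution exists on $[0,1]$ and keeps $\im z_x\ge\eta$. Integrating along it gives $|D(1,u+i\eta)|\le2MN^{-1/3}$.

Since $\int_\R\frac12\log(1+\eta^2/\lambda^2)\,d\lambda=\pi\eta$, estimate (W) gives
\[
0\le\E\log|\det(X_u+i\eta)|-\E\log|\det X_u|\le CNM\eta .
\]
Combining these bounds with \eqref{lip}, we obtain
\begin{equation}\label{mean}
\big|\E\log|\det X_u|-NF(u)\big|\le CMN^{2/3}.
\end{equation}

\subsection{Fluctuations of one block}

Let $U=\log|\det(B+H)|$, with $B$ as in (M). We claim that for $q>-1$, uniformly in $B$,
\begin{equation}\label{block}
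\log\E\exp\big(q(U-\E U)\big)\le C_qN^{2/3}.
\end{equation}
The function $U_\eta=\log|\det(B+H+i\eta)|$ is Lipschitz in $H$, with constant $\sqrt N/2\eta$ for the Hilbert--Schmidt norm. Gaussian concentration gives
\begin{equation}\label{conc}
\log\E\exp\big(\theta(U_\eta-\E U_\eta)\big)\le\theta^2/4\eta^2\qquad(\theta\in\R).
\end{equation}

Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $B+H$. If $I_1\subset\dots\subset I_k$, the product in (M) counts the $k$-tuples of distinct indices with $\lambda_{i_j}\in I_j$ for all $j$. This count is unchanged when the intervals are permuted, so the bound in (M) holds for it whenever the intervals are centred at $0$. Let $\varphi\ge0$ be even and non-increasing in $|\lambda|$. Writing $\varphi$ as an integral of indicators of such intervals, we get
\[
\E\sum_{i_1,\dots,i_k\ {\rm distinct}}\ \prod_{j=1}^k\varphi(\lambda_{i_j})\le\Big(CN\int\varphi\Big)^k,\qquad\text{hence}\qquad \E\prod_i\big(1+\varphi(\lambda_i)\big)\le\exp\Big(CN\int\varphi\Big).
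\]
Take $\varphi=(1+\eta^2/\lambda^2)^{\theta/2}-1$ with $0<\theta<1$. Its integral is a finite multiple of $\eta$. For $V=U_\eta-U\ge0$ this gives
\begin{equation}\label{small}
\log\E\exp(\theta V)\le C_\theta N\eta\quad(0<\theta<1),\qquad \E V\le CN\eta .
\end{equation}
If $q\ge0$, then $q(U-\E U)\le q(U_\eta-\E U_\eta)+q\,\E V$. If $-1<q<0$, then $q(U-\E U)\le q(U_\eta-\E U_\eta)+|q|V$, and we apply H\"older's inequality with an exponent $r>1$ on the second factor such that $r|q|<1$. In both cases \eqref{conc} and \eqref{small} give the bound $C_q(\eta^{-2}+N\eta)$. This proves \eqref{block}.

\subsection{From one block to many}

Now let $U=\log|\det X_u|$, and let $\E_x$ denote the average over $H(x)$ alone. The matrix $X^{(x)}$ obtained by deleting block $x$ is almost surely invertible, by (W). The Schur complement formula gives
\[
U=\log|\det X^{(x)}|+\log|\det(B_x+H(x))|,
\]
where $B_x$ is real symmetric, and neither $X^{(x)}$ nor $B_x$ depends on $H(x)$. By \eqref{block},
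\[
\E_x\exp\big(q(U-\E_xU)\big)\le\exp(C_qN^{2/3}).
\]
Number the sites $1,\dots,M$. Then $U-\E U=\sum_xd_x$, with martingale increments
\[
d_x=\E\big[U-\E_xU\,\big|\,H(1),\dots,H(x)\big].
\]
Jensen's inequality gives $\E[\exp(qd_x)\mid H(1),\dots,H(x-1)]\le\exp(C_qN^{2/3})$. Multiplying these bounds, and using Jensen's inequality again for the lower bound,
\[
0\le\log\E\exp\big(q(U-\E U)\big)\le C_qMN^{2/3}.
\]
With \eqref{mean} this is the first assertion of Proposition \ref{P}. The cases $q=\pm\frac12$ give $\E\exp(\frac12|U-NF(u)|)\le2\exp(CMN^{2/3})$, and the second assertion follows by Jensen's inequality. \qed

\end{document}
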